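# The number of conjugate gradient steps with the Schiela–Ulbrich preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract**

For distributed control of Poisson's equation with control bounds and a fixed regular active set, the preconditioner of Schiela and Ulbrich gives a condition number of order $\alpha^{-1/4}$, where $\alpha$ is the control cost. This suggests $\alpha^{-1/8}$ conjugate gradient steps. We study the actual number of steps, in function space, in exact arithmetic, and for the worst right hand side. Suppose that the domain is planar and that the interface between active and inactive set is a smooth closed curve of length $\ell$ inside it. As $\alpha\to0$, reducing the energy error by a fixed factor $\delta$ then takes
$$\vartheta\,\Big(\tfrac32\operatorname{arcosh}\tfrac1\delta\Big)^{2/3}\Big(\frac{\ell}{2\pi}\Big)^{1/3}\alpha^{-1/12}$$
steps, where $2^{-1/3}-o(1)\le\vartheta\le1+o(1)$. The lower constant is attained by concentric discs, and the upper one by a straight cut through a rectangle. The same law holds for penalized state constraints. For Lipschitz interfaces in dimension $d\ge2$ we prove the upper bound $O(\alpha^{-(d-1)/(8d-4)})$.

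**AMS MSC 2020:** 65F08, 65F10, 49M15, 35P20

**Keywords:** preconditioner, optimal control, active sets, conjugate gradients, Steklov eigenvalues

## 1 Introduction

Semi-smooth Newton methods for optimal control problems with inequality constraints solve one saddle point system per step. For control bounds, elimination of the state leaves the operator $K=A^2+\alpha^{-1}\chi$. Here $A$ is the differential operator, $\alpha$ is the control cost, and $\chi$ is the characteristic function of the inactive set. Schiela and Ulbrich [21] apply the conjugate gradient (cg) method to $K$ with the preconditioner
$$Q=(A+\alpha^{-1/2}\chi)^2 .$$
For regular interfaces they bound the condition number by $C\alpha^{-1/4}$, and they give an example indicating that this is sharp. The resulting prediction is $\alpha^{-1/8}$ steps. In their experiments the counts grow somewhat more slowly on average.

We ask how many steps the method really needs, and which property of the active set determines this number. We take $A=-\Delta$, keep the active set fixed, and consider the worst right hand side, in function space and in exact arithmetic.

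For a smooth closed interface inside a planar domain, the answer is of order $\alpha^{-1/12}$. The relevant geometric quantity is the length of the interface. For a connected interface, Theorem 6.2 gives explicit upper and lower constants that differ by the factor $2^{1/3}\approx1.26$. In two model geometries we find the limit of the whole worst-case convergence curve, which is $1/\cosh(\frac23x^{3/2})$ in a rescaled iteration index $x$. The upper bound of order $\alpha^{-1/12}$ needs only a Lipschitz interface. In three dimensions it becomes $\alpha^{-1/10}$.

The proof has two parts. We first locate all large eigenvalues of $Q^{-1}K$ up to a bounded error, uniformly in the index and in $\alpha$. We then solve the polynomial extremal problem of the cg method asymptotically for spectra of this shape.

Factorized preconditioners of this type were proposed independently by Pearson, Stoll and Wathen [18], and were analyzed further by Porcelli, Simoncini and Tani [19]. Other approaches use fourth order operators [17], domain decomposition [1], or a different outer iteration [13]. The closest analogue of our problem is the clamped plate preconditioned by a squared Laplacian, studied by Braess and Peisker [6]. Boundary layer expansions for large potentials are due to Bruneau and Carbou [7]. That outlying eigenvalues cost about one cg step each is classical [2]. Beckermann and Kuijlaars [3] describe this effect by constrained equilibrium measures, and we use their viewpoint. Their $n$-th root asymptotics do not resolve a fixed error reduction as $n\to\infty$, so Section 5 needs a finer analysis at the lower end of the spectrum. We know of no published sharp iteration count for $Q$.

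## 2 Two model problems

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Let $A=-\Delta$ with domain $\{v\in H^1_0(\Omega):\Delta v\in L_2(\Omega)\}$. We write $\|\cdot\|_G$ for the norm of $L_2(G)$ and omit $G$ when it is clear.

**Assumption 2.1.** The sets $J_0,J_1\subset\Omega$ are disjoint, nonempty and open, have Lipschitz boundary, and satisfy $\overline\Omega=\overline{J_0}\cup\overline{J_1}$. The interface is $\Gamma=\Omega\cap\partial J_0=\Omega\cap\partial J_1$. The potential is
$$\phi=\phi_0\ \text{ on }J_0,\qquad \phi=\varepsilon^{-2}\ \text{ on }J_1,$$
where $\phi_0\ge0$ is a fixed constant, $0<\varepsilon\le1$ and $\varepsilon^{-2}\ge\phi_0$.

This assumption holds throughout. We call the interface *smooth* if $\Gamma$ is a compact $C^\infty$ hypersurface without boundary contained in $\Omega$. We put $L=A+\phi$. Constants $c,C$ may depend on $\Omega$, $J_0$ and $\phi_0$, but never on $\varepsilon$.

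**Example 2.2 (Control constraints).** Let $J_1$ be the inactive set, $\phi_0=0$ and $\varepsilon=\alpha^{1/4}$. The Schur complement and the preconditioner of [21, Section 6.1] are
$$\|v\|_K^2=\|Av\|^2+\|\phi v\|^2,\qquad \|v\|_Q^2=\|Lv\|^2. \tag{1}$$

**Example 2.3 (Penalized state constraints).** Fix $\alpha$, and let $J_1$ be the set on which a penalty with parameter $\gamma\to\infty$ acts. Put $\phi_0=\alpha^{-1/2}$ and $\varepsilon=(\alpha/(1+\gamma))^{1/4}$. Up to the common factor $\alpha^{-1}$, the forms of [21, Section 6.2] are
$$\|v\|_K^2=\|\phi^{-1}Av\|^2+\|v\|^2,\qquad \|v\|_Q^2=\|\phi^{-1}Lv\|^2. \tag{2}$$

## 3 Conjugate gradients and the preconditioned spectrum

Define $Z=2\phi L^{-1}-I$ on $L_2(\Omega)$. Substituting $f=Lv$ in (1) and using the parallelogram law gives
$$\|v\|_Q^2=\|f\|^2,\qquad \|v\|_K^2=\tfrac12\big(\|f\|^2+\|Zf\|^2\big).$$
Substituting $f=\phi^{-1}Lv$ in (2) gives the same formulas with $Z^*$ in place of $Z$. Since $Z+I$ is compact, $Z^*Z$ and $ZZ^*$ have orthonormal eigenbases and the same spectrum. In both examples the spectrum of $Q^{-1}K$ is therefore
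$$\Sigma_\varepsilon=\operatorname{spec}\tfrac12(I+Z^*Z)\subset[\tfrac12,\infty).$$

Let $s_1\ge s_2\ge\dots$ denote the singular values of a bounded operator, defined by the min-max principle. The numbers $\lambda_k=\frac12(1+s_k(Z)^2)\ge1$ belong to $\Sigma_\varepsilon$. They include every eigenvalue above $1$, with its multiplicity.

Let $e_n$ be the supremum, over all initial errors, of the relative error in the $K$-norm after $n$ preconditioned cg steps. Then
$$e_n=\min\Big\{\max_{\Sigma_\varepsilon}|p| \;:\; p \text{ a real polynomial},\ \deg p\le n,\ p(0)=1\Big\}. \tag{3}$$
The inequality "$\le$" is the usual cg estimate. Equality for matrices is a theorem of Greenbaum [11], and (3) follows by applying it to the spans of finitely many eigenvectors. For $0<\delta<1$ we study
$$N(\varepsilon,\delta)=\min\{n:e_n\le\delta\}.$$

Only one block of $Z$ can be large. Extend functions on $J_0$ by zero and define
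$$T:L_2(J_0)\to L_2(J_1),\qquad Tf=\varepsilon^{-2}(L^{-1}f)|_{J_1}.$$

**Lemma 3.1.** *For all $k$ we have $\frac12\le\lambda_k-2s_k(T)^2\le\frac32$.*

*Proof.* Let $Z_if=(Zf)|_{J_i}$, and let $Y$ be the compression of $2\varepsilon^{-2}L^{-1}-I$ to $L_2(J_1)$. Then
$$Z^*Z=Z_1^*Z_1+Z_0^*Z_0,\qquad Z_1Z_1^*=4TT^*+Y^2 .$$
We have $Z_0f=((2\phi_0L^{-1}-I)f)|_{J_0}$ and $L\ge\phi_0$, so $\|Z_0\|\le1$. Similarly $L\ge\varepsilon^{-2}\chi_{J_1}$ gives $\|Y\|\le1$. Since $s_k(Z_1)=s_k(Z_1^*)$, the min-max principle yields $4s_k(T)^2\le s_k(Z)^2\le4s_k(T)^2+2$. □

## 4 Reduction to the interface

For $g\in L_2(\Gamma)$ let $h=Pg$ solve
$$(-\Delta+\phi_0)h=0\text{ in }J_0,\qquad h=g\text{ on }\Gamma,\qquad h=0\text{ on }\partial J_0\setminus\Gamma .$$
Then $|h|$ is dominated by the harmonic extension of $|g|$. By Dahlberg's theorem [9], the nontangential maximal function of this extension has norm at most $C\|g\|_\Gamma$ in $L_2(\partial J_0)$. Writing $\mathsf d=\operatorname{dist}(\cdot,\partial J_0)$, we obtain
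$$\int_{J_0\cap\{\mathsf d<r\}}h^2\le Cr\|g\|_\Gamma^2\qquad(r>0). \tag{4}$$
In particular $P:L_2(\Gamma)\to L_2(J_0)$ is bounded. We put
$$\sigma_k=s_k(P)^{-2}.$$
These numbers do not depend on $\varepsilon$. If $\phi_0=0$ and $\Gamma=\partial J_0$, they are the biharmonic Steklov eigenvalues of $J_0$, see [16].

We use the splitting of [21, Lemma 6.3]. For $f\in L_2(J_0)$ let $u\in H^1_0(J_0)$ solve $(-\Delta+\phi_0)u=f$, and put $w=L^{-1}f-u$. If $z\in H_0^1(\Omega)$, then $z-P(z|_\Gamma)\in H^1_0(J_0)$ is a test function for $u$. This gives
$$\int_\Omega\nabla w\cdot\nabla z+\phi wz=\int_\Gamma gz\quad\forall z\in H^1_0(\Omega),\qquad g=P^*f . \tag{5}$$
Moreover $Tf=\varepsilon^{-2}w|_{J_1}$. We abbreviate
$$E(z)=\int_{J_1}|\nabla z|^2+\varepsilon^{-2}z^2 .$$

### 4.1 Lipschitz interfaces

**Proposition 4.1.** *Under Assumption 2.1 we have $\lambda_k\le\frac32+C\varepsilon^{-1}k^{-1/(d-1)}$. With $\Lambda=\log(2/\delta)$ and $C$ independent of $\delta$,*
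$$N(\varepsilon,\delta)\le C\Big(\Lambda+(\Lambda^2/\varepsilon)^{\frac{d-1}{2d-1}}\Big).$$

*Proof.* The multiplicative trace inequality gives $\|w\|_\Gamma^2\le C\|w\|_{H^1(J_1)}\|w\|_{J_1}\le C\varepsilon E(w)$. Testing (5) with $w$ therefore yields $E(w)\le C\varepsilon\|g\|_\Gamma^2$. Hence $\|Tf\|^2\le C\varepsilon^{-1}\|P^*f\|^2$, and Lemma 3.1 gives $\lambda_k\le\frac32+C/(\varepsilon\sigma_k)$.

Next we show that $\sigma_k\ge ck^{1/(d-1)}$. Let $0<r\le1$. For $i\ge0$, cover the layer $\{2^ir\le\mathsf d<2^{i+1}r\}$ in $J_0$ by the grid cubes of diameter $2^{2i/3}r/2$ that meet it. These cubes lie in $G_i=\{2^{i-1}r\le\mathsf d\le2^{i+2}r\}$, which has volume at most $C2^ir$. Their total number is thus at most
$$Cr^{1-d}\sum_{i\ge0}2^{i(1-2d/3)}\le Cr^{1-d}.$$
Interior regularity and (4) give $\|\nabla^2h\|_{G_i}^2\le C(2^ir)^{-3}\|g\|_\Gamma^2$. Suppose that $h$ is orthogonal to the affine functions on every cube. Poincaré's inequality on the cubes, together with (4) on $\{\mathsf d<r\}$, gives
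$$\|h\|_{J_0}^2\le C\Big(r+\sum_{i\ge0}(2^{2i/3}r)^4(2^ir)^{-3}\Big)\|g\|_\Gamma^2\le Cr\|g\|_\Gamma^2 .$$
We have imposed at most $Cr^{1-d}$ linear conditions on $g$, so the bound on $\sigma_k$ follows.

Finally, insert into (3) the product of $\prod_{j\le k}(1-\lambda/\lambda_j)$ and the normalized Chebyshev polynomial of degree $n$ for $[\frac12,\lambda_{k+1}]$, as in [2]. This gives $e_{k+n}\le2\exp(-2n/\sqrt{2\lambda_{k+1}})$, and hence
$$N\le k+1+C\Lambda\big(1+\varepsilon^{-1/2}k^{-1/(2d-2)}\big).$$
Choose $k=\lceil(\Lambda^2/\varepsilon)^{(d-1)/(2d-1)}\rceil$. □

### 4.2 Smooth interfaces

Lower bounds for $N$ require information on individual eigenvalues. We start with the boundary layer in $J_1$. The norm of $H^{1/2}(\Gamma)$ is denoted by $\|\cdot\|_{1/2}$.

**Lemma 4.2.** *Let the interface be smooth and $\varphi\in H^{1/2}(\Gamma)$. Let $z=z_\varphi$ minimize $E$ among the functions with trace $\varphi$ on $\Gamma$ and trace $0$ on $\partial J_1\setminus\Gamma$. Then*
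$$-C\|\varphi\|_\Gamma^2\le E(z)-\varepsilon^{-1}\|\varphi\|_\Gamma^2\le C\|\varphi\|_{1/2}^2, \tag{6}$$
$$\big|2\varepsilon^{-2}\|z\|_{J_1}^2-E(z)\big|\le C\|\varphi\|_{1/2}^2 . \tag{7}$$

*Proof.* Choose $t\in C^\infty(\overline{J_1})$ with $|\nabla t|\le1$ that equals the distance to $\Gamma$ in a collar of $\Gamma$, is positive off $\Gamma$, and is constant outside a larger collar. Put $X=\nabla t$, so that $0\le1-|X|^2\le Ct^2$. For every admissible $y$, the divergence theorem applied to $y^2X$ gives
$$E(y)-\varepsilon^{-1}\|\varphi\|_\Gamma^2=\int_{J_1}|\nabla y+\varepsilon^{-1}yX|^2+\varepsilon^{-2}(1-|X|^2)y^2+\varepsilon^{-1}y^2\Delta t . \tag{8}$$

First take $y=e^{-t/\varepsilon}\Phi$, where $\Phi$ is admissible and $\|\Phi\|_{H^1}\le C\|\varphi\|_{1/2}$. The first two terms in (8) are bounded by $\|\nabla\Phi\|^2$ and $C\|\Phi\|^2$. The third is bounded by $C\|\Phi\|_{H^1}^2$, by the trace theorem on the level surfaces of $t$ in the collar. This proves the upper bound in (6), and also $\varepsilon E(z)\le C\|\varphi\|^2_{1/2}$.

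Now take $y=z$. The last term in (8) is at least $-C\varepsilon E(z)$. Hence $(1+C\varepsilon)E(z)\ge\varepsilon^{-1}\|\varphi\|_\Gamma^2$, which gives the lower bound in (6). We also obtain
$$\|\nabla z+\varepsilon^{-1}zX\|_{J_1}^2\le C\|\varphi\|_{1/2}^2. \tag{9}$$

Let $\mathcal E=|\nabla z|^2+\varepsilon^{-2}z^2$. Testing the equation for $z$ with $tz$ yields
$$\int_{J_1}t\,\mathcal E=-\int_{J_1}zX\cdot\nabla z\le\tfrac\varepsilon2E(z)\le C\|\varphi\|_{1/2}^2 . \tag{10}$$
The flow of the field $tX$ maps $J_1$ onto itself and fixes its boundary pointwise. Since $z$ is a minimizer, differentiating $E$ along this flow gives
$$2\int_{J_1}\nabla z\cdot\nabla(tX)\nabla z=\int_{J_1}\mathcal E\operatorname{div}(tX).$$
Here $\nabla(tX)=X\otimes X+O(t)$ and $\operatorname{div}(tX)=1+O(t)$. By (10),
$$2\|X\cdot\nabla z\|^2=E(z)+O(\|\varphi\|_{1/2}^2).$$
Since $|X|=1$ in the collar and $t\ge c$ outside it,
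$$0\le|\nabla z|^2-(X\cdot\nabla z)^2\le|\nabla z+\varepsilon^{-1}zX|^2+Ct\,\mathcal E .$$
By (9) and (10), $2\|\nabla z\|^2=E(z)+O(\|\varphi\|_{1/2}^2)$. This is equivalent to (7). □

**Theorem 4.3.** *Let the interface be smooth. For all sufficiently small $\varepsilon$,*
$$\|2T^*T-\varepsilon^{-1}PP^*\|\le C, \tag{11}$$
*and consequently*
$$\Big|\lambda_k-\frac1{\varepsilon\sigma_k}\Big|\le C\qquad\text{for all }k\ge1. \tag{12}$$

*Proof.* Let $\mathcal R$ be the symmetric bilinear form on $H^{1/2}(\Gamma)$ with
$$\mathcal R(\varphi,\varphi)=E(z_\varphi)-\varepsilon^{-1}\|\varphi\|_\Gamma^2+\int_{J_0}|\nabla P\varphi|^2+\phi_0(P\varphi)^2 .$$
By (6), (4) and the trace theorem,
$$c\|\varphi\|_{1/2}^2-C\|\varphi\|_\Gamma^2\le\mathcal R(\varphi,\varphi)\le C\|\varphi\|_{1/2}^2 .$$

Take $f,u,w,g$ as in (5) and put $\psi=\varepsilon^{-1}w|_\Gamma$. Then $w=\varepsilon z_\psi$ on $J_1$ and $w=\varepsilon P\psi$ on $J_0$. Thus (5) becomes
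$$\langle\psi-g,\eta\rangle_\Gamma+\varepsilon\mathcal R(\psi,\eta)=0\qquad\forall\eta\in H^{1/2}(\Gamma).$$
Since $g=-\partial_\nu u$ and $u$ is $H^2$-regular up to $\Gamma$, we have $\|g\|_{1/2}\le C\|f\|$.

The choice $\eta=\psi-g$ gives $\|\eta\|_\Gamma^2+\varepsilon\mathcal R(\eta,\eta)=-\varepsilon\mathcal R(g,\eta)$. For small $\varepsilon$ the left side is at least $c\varepsilon\|\eta\|_{1/2}^2$, so $\|\psi\|_{1/2}\le C\|f\|$. The choice $\eta=\psi+g$ then gives $\|\psi\|_\Gamma^2=\|g\|_\Gamma^2+O(\varepsilon\|f\|^2)$. By Lemma 4.2,
$$2\|Tf\|^2=2\varepsilon^{-2}\|z_\psi\|^2=\varepsilon^{-1}\|\psi\|_\Gamma^2+O(\|f\|^2)=\varepsilon^{-1}\|P^*f\|^2+O(\|f\|^2).$$
This is (11). The min-max principle and Lemma 3.1 give (12). □

### 4.3 The lower part of the spectrum

Estimate (12) does not locate the eigenvalues of size $O(1)$. These become dense.

**Lemma 4.4.** *Under Assumption 2.1, $\operatorname{dist}(\lambda,\Sigma_\varepsilon)\to0$ as $\varepsilon\to0$, locally uniformly for $\lambda\in[\frac12,\infty)$.*

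*Proof.* In this proof functions are complex, and $K,Q$ denote the forms (1), also when $\phi_0>0$. The spectrum of $Q$ relative to $K$ consists of the reciprocals of the points of $\Sigma_\varepsilon$. Distance functions are 1-Lipschitz, so it suffices to approximate each $\mu\in(0,2)\setminus\{1\}$ by this spectrum.

*Step 1: the half-space.* Let $\hat K,\hat Q$ be the forms (1) on $H^2(\mathbb R^d)$ with potential $\chi=\chi_{\{x_d>0\}}$. A Fourier transform in the first $d-1$ variables decomposes them into forms $K_\xi,Q_\xi$ on $H^2(\mathbb R)$, with $-\Delta$ replaced by $|\xi|^2-\partial^2$. For $\xi\ne0$ these forms are equivalent to the scalar product of $H^2(\mathbb R)$ and depend norm-continuously on $\xi$.

We claim that $\mu$ lies in the spectrum of $Q_\xi$ relative to $K_\xi$ for some $\xi\neq0$. Wave packets supported in $(0,\infty)$ show that this spectrum contains $(1+s)^2/(1+s^2)$ for all $s\ge|\xi|^2$. This covers $1<\mu<2$.

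The spectrum also contains $\inf Q_\xi/K_\xi$, which is continuous in $\xi\ne0$ and tends to $1$ as $|\xi|\to\infty$. It tends to $0$ as $\xi\to0$. Indeed, the function equal to $e^{-x}$ for $x>0$ and to $1-x$ for $x<0$ is annihilated by $-\partial^2+\chi$. After a smooth cutoff on $[-2n,-n]$, its quotient $Q_\xi/K_\xi$ at $\xi=0$ is $O(1/n)$, and the quotient of this fixed function is continuous in $\xi$. This covers $0<\mu<1$.

Let $\eta>0$. Multiply an approximate eigenfunction of the fibre by a function of the tangential variables whose Fourier transform is concentrated near $\xi$. Then approximate the product in $H^2$ by test functions. We obtain $v\in C_c^\infty(\mathbb R^d)$ with $\|v\|_{\hat K}=1$ and
$$|(\hat Q-\mu\hat K)(v,w)|\le\eta\|w\|_{\hat K}\qquad\forall w\in H^2(\mathbb R^d). \tag{13}$$

*Step 2: transfer to $\Omega$.* Put the origin at a point where the Lipschitz surface $\Gamma$ is differentiable, with the $x_d$-axis normal to $\Gamma$ and pointing into $J_1$. Dilate by $1/\varepsilon$. The rescaled potential takes the values $1$ and $\varepsilon^2\phi_0$, and converges to $\chi$ locally in $L_p$ for all $p<\infty$.

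Let $v$ be supported in the ball $B_r$, $r\ge1$. Let $\zeta$ be a standard cutoff function equal to $1$ on $B_r$ and supported in $B_{2r}$. Let $w$ belong to the rescaled domain of $A$. The interior estimate $\|\nabla^2w\|_{\Omega'}\le C\|\Delta w\|_\Omega$, for a fixed neighbourhood $\Omega'\Subset\Omega$ of the origin, is invariant under dilation. For small $\varepsilon$, the rescaled set $J_1$ contains a ball $B'\subset B_{2r}$ of radius $r/2$. Poincaré's inequality gives
$$r^{-2}\|w\|_{B_{2r}}+r^{-1}\|\nabla w\|_{B_{2r}}\le C\big(\|\nabla^2w\|_{B_{2r}}+r^{-2}\|w\|_{B'}\big)\le C\|w\|_K ,$$
with $C$ independent of $r$. Hence $\|\Delta(\zeta w)\|\le C\|w\|_K$, again with $C$ independent of $r$.

Convergence of the potentials and Sobolev's embedding give $\|\chi\zeta w\|\le(1+o(1))\|w\|_K$ and
$$(Q-\mu K)(v,w)=(\hat Q-\mu\hat K)(v,\zeta w)+o(1)\|w\|_K,$$
uniformly in $w$. Also $\|v\|_K\to1$. By (13), the distance of $\mu$ from the spectrum is at most $C\eta+o(1)$. Since $\eta$ is arbitrary, the lemma follows. □

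For smooth interfaces, Theorem 4.3 and Lemma 4.4 show that the condition number is
$$\kappa_Q=\frac{2+o(1)}{\varepsilon\sigma_1}. \tag{14}$$

## 5 An extremal problem for polynomials

In this section $\Sigma\subset[\frac12,\infty)$ is any compact set depending on a parameter $a\to\infty$. The numbers $e_n$ and $N$ are defined from $\Sigma$ as in Section 3. The model case is a spectrum with points $\lambda_k\approx a/k$. Put
$$\mathcal U=\{u\in\mathbb R:\tfrac12+u^2\in\Sigma\},\qquad c(\delta)=\Big(\tfrac32\operatorname{arcosh}\tfrac1\delta\Big)^{2/3}.$$

For fixed $\theta>0$ we use the scaling
$$m=\lfloor\theta a^{1/3}\rfloor,\qquad\beta=\sqrt{a/m},\qquad\lambda=\tfrac12+\beta^2z^2 .$$
Then $m/\beta\to\theta^{3/2}$. The point $\lambda=0$ corresponds to $z_*=i/(\sqrt2\beta)$, and $m|z_*|^2\to0$.

Following [3, 8], we build zero distributions by superposing arcsine distributions. For $1<R\le\infty$ and real $y$ with $|y|\le R$, let
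$$\rho_R(y)=\frac8\pi\int_{\max(1,|y|)}^R\frac{ds}{s^3\sqrt{s^2-y^2}},\qquad\Theta_R(y)=\int_0^y\rho_R .$$
For $z\in\mathbb C$ let
$$U_R(z)=\int_{-R}^R\log|1-z/y|\,\rho_R(y)\,dy=8\int_1^R\big|\operatorname{Im}\arcsin(z/s)\big|\,\frac{ds}{s^3}.$$
The second expression follows from the formula for the potential of the arcsine distribution. Direct calculation gives the following facts.

* **(a)** $U_R$ is continuous and nonnegative, and vanishes on $[-1,1]$.
* **(b)** $\Theta_R$ extends holomorphically to the unit disc as $\frac8\pi\int_1^R\arcsin(z/s)s^{-3}ds$. This extension is real only for real $z$, and $U_R=\pi|\operatorname{Im}\Theta_R|$ in the disc. Moreover $\pi\Theta_R'(0)=\frac83(1-R^{-3})$.
* **(c)** $\Theta_R(R)=2(1-R^{-2})$. Also $\rho_\infty(y)=2|y|^{-3}$ for $|y|\ge1$, so $\Theta_\infty(1)=1$.
* **(d)** For $R<\infty$, the function $\rho_R$ is continuous on $[-R,R]$ and positive inside. There is $c_R>0$ such that $\frac12|y|^3\rho_R(y)\le1-c_R$.

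**Lemma 5.1.** *Suppose that the positive points of $\mathcal U$ can be listed, possibly with repetitions, so that for each fixed $s>0$ the number of entries exceeding $sa^{1/3}$ is $(s^{-2}+o(1))a^{1/3}$. Then $\limsup a^{-1/3}N\le c(\delta)$.*

*Proof.* Fix $\theta>c(\delta)/2$ and $\eta>0$. Take $R=\infty$ and drop this index. Define $y_j\in(0,1)$ by $m\Theta(y_j)=j-\frac12$ for $1\le j\le m$. Let $\zeta_i$ be the listed points of $\mathcal U/\beta$ that exceed $1$. For fixed $y\ge1$, the number of $\zeta_i>y$ is $(y^{-2}+o(1))m$. Put
$$W(z)=\prod_j(1-z^2/y_j^2)\prod_i(1-z^2/\zeta_i^2).$$

By (c), the counting measure of the zeros of $W$, divided by $m$, converges weakly to $\rho\,dy$. The logarithmic singularity at $y=0$ is controlled by $y_j\ge cj/m$. Thus $m^{-1}\log|W|\to U$ off the real axis. By (b), $m^{-1}\log|\cos(\pi m\Theta)|$ has the same limit at the non-real points of the unit disc.

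Both sequences are subharmonic and locally bounded above. For the first, this follows from $|W(z)|\le W(i|z|)$. By the compactness theorem and Hartogs' lemma for subharmonic functions [15, Theorem 4.1.9], both converge locally in $L_1$, and
$$\max_{[-1,1]}|W|\le e^{o(m)}. \tag{15}$$

In the unit disc, $W$ and $\cos(\pi m\Theta)$ have the same simple zeros. Hence
$$H=m^{-1}\log\big|W/\cos(\pi m\Theta)\big|$$
is harmonic there. It tends to zero locally in $L_1$, and therefore locally in $C^2$. Since $H$ is even and $H(0)=0$,
$$|H(z)|\le o(1)|z|^2\qquad(|z|\le\tfrac12). \tag{16}$$

Together, (15) and (16) give $|W(y)|\le e^{o(m)y^2}$ on $[-1,1]$. For large $a$, the even polynomial
$$F(z)=W(z)(1-z^2)^{\lceil\eta m\rceil}$$
thus satisfies $|F|\le1$ on $[-1,1]$. It vanishes on the rest of $\mathcal U/\beta$. By (16) and (b),
$$|F(z_*)|\to\cosh\Big(\frac83\,\frac{\theta^{3/2}}{\sqrt2}\Big)=\cosh\big(\tfrac23(2\theta)^{3/2}\big)>\frac1\delta .$$
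As a polynomial in $\lambda$, $F/F(z_*)$ has degree $(2+\eta+o(1))m$ and is admissible in (3). Hence $\limsup a^{-1/3}N\le(2+\eta)\theta$. Let $\eta\to0$ and $\theta\to c(\delta)/2$. □

A counting function alone cannot give a lower bound, because the cg method treats a multiple eigenvalue as a single one. We therefore assume a bound on the gaps.

**Lemma 5.2.** *Suppose that for each fixed $s>0$,*
$$\operatorname{dist}(u,\mathcal U)\le\frac{u^3}{4a}+o(1)\qquad\text{uniformly for }0\le u\le sa^{1/3}. \tag{17}$$
*Then $\liminf a^{-1/3}N\ge c(\delta)$.*

*Proof.* Suppose instead that $N\le xa^{1/3}$ along a sequence, with $x<c(\delta)$. Choose $\theta$ and $R<\infty$ such that
$$x<2\theta(1-R^{-2})<2\theta<c(\delta).$$
By (3) there are real polynomials $F(z)$ of degree at most $2xa^{1/3}$ with $|F|\le1$ on $\mathcal U/\beta$ and $F(z_*)=1/\delta$. In the scaled variable, (17) reads
$$\operatorname{dist}(y,\mathcal U/\beta)\le\frac{|y|^3+o(1)}{4m}\qquad(|y|\le R). \tag{18}$$

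*Step 1: a bound on the exponential scale.* For the integers $j$ with $|j|\le m\Theta_R(R)$, define $y_j$ by $m\Theta_R(y_j)=j$. Let $\zeta_j$ be a point of $\mathcal U/\beta$ nearest to $y_j$. The differences $y_{j+1}-y_j$ tend to zero uniformly. Each equals $1/(m\rho_R(\tilde y))$ for some $\tilde y\in(y_j,y_{j+1})$. By (18) and (d),
$$\zeta_{j+1}-\zeta_j\ge\frac1m\Big(\frac1{\rho_R(\tilde y)}-\frac{|\tilde y|^3}2-o(1)\Big)\ge\frac1m\Big(\frac{c_R}{\max\rho_R}-o(1)\Big)\ge\frac cm .$$
So the nodes $\zeta_j$ are distinct. By (c) their number exceeds $\deg F$ for large $a$. Also $m^{-1}\sum\delta_{\zeta_j}$ converges weakly to $\rho_R\,dy$.

Let $V(z)=\int\log|z-y|\rho_R(y)\,dy=U_R(z)+V(0)$. Uniformly in $j$ and in $|z|\le1$,
$$\frac1m\sum_{i\ne j}\log|z-\zeta_i|\le V(z)+o(1),\qquad\frac1m\sum_{i\ne j}\log|\zeta_j-\zeta_i|\ge V(\zeta_j)-o(1).$$
To see this, replace $\log|\cdot|$ by $\log\max(|\cdot|,r)$, use weak convergence, and let $r\to0$. The replacement increases the first sum. By the separation of the nodes, it changes the second normalized sum by at most $Cr$.

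By (a), $V(\zeta_j)\ge V(0)$. Lagrange interpolation at the nodes therefore gives
$$|F(z)|\le\exp\big(mU_R(z)+o(m)\big)\qquad(|z|\le1). \tag{19}$$

*Step 2: removal of the factor $e^{o(m)}$ near the origin.* Fix $0<\eta\le1$. Put $G(z)=F(z)e^{-\eta mz^2}$ and $M=\max(1,\max_{[-1,1]}|G|)$. The function $m^{-1}\log(|G|/M)-U_R$ is subharmonic in each half of the unit disc. It is at most $0$ on the diameter, and by (19) at most $2\eta$ on the arc for large $a$. For $|z|\le\frac12$, the harmonic measure of the arc is at most $C|\operatorname{Im}z|$. Hence
$$|G(z)|\le M\exp\big(mU_R(z)+C\eta m|\operatorname{Im}z|\big)\qquad(|z|\le\tfrac12). \tag{20}$$
By (b) and Cauchy's estimate on discs of radius $1/m$, we get $|G'|\le CmM$ on $[-\frac14,\frac14]$.

Suppose $M>1$. Then $M=|G(y)|$ for some $y\in[-1,1]$, and (19) forces $y=o(1)$. By (18) there is a point of $\mathcal U/\beta$ within distance $o(1/m)$ of $y$, and $|G|\le1$ there. Thus $M\le1+o(1)M$. In all cases $M\to1$.

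*Step 3: passage to the limit.* By (20), (b) and Montel's theorem, a subsequence of the functions $u\mapsto G(u/\beta)$ converges locally uniformly to an entire function $f$. This function is real on the real axis and satisfies
$$f(i/\sqrt2)=1/\delta,\qquad|f(u)|\le e^{\tau|\operatorname{Im}u|},\qquad\tau=(\tfrac83+C\eta)\theta^{3/2}.$$
The inequality of Duffin and Schaeffer [4, Section 6.2] states that an entire function of exponential type $\tau$ which is real and bounded by $1$ on $\mathbb R$ satisfies $|f(u)|\le\cosh(\tau\operatorname{Im}u)$. Hence $1/\delta\le\cosh(\tau/\sqrt2)$. Letting $\eta\to0$ gives $1/\delta\le\cosh(\frac23(2\theta)^{3/2})$, which contradicts $2\theta<c(\delta)$. □

## 6 Application to control and state constraints

We now fix $\delta\in(0,1)$ and let $\varepsilon\to0$.

**Proposition 6.1.** *Let Assumption 2.1 and estimate (12) hold, and let $b>0$.*

*(i) If $\sigma_k/k\to b$, then $\limsup\varepsilon^{1/3}N(\varepsilon,\delta)\le c(\delta)b^{-1/3}$.*

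*(ii) If $\limsup(\sigma_{k+1}-\sigma_k)\le b$, then $\liminf\varepsilon^{1/3}N(\varepsilon,\delta)\ge c(\delta)b^{-1/3}$.*

*Proof.* Put $a=1/(b\varepsilon)$. In case (i), (12) shows that the number of $k$ with $\lambda_k>\frac12+s^2a^{2/3}$ is $(s^{-2}+o(1))a^{1/3}$. So Lemma 5.1 applies.

In case (ii) we verify (17). Fix $u_0\ge1$. For $0\le u\le u_0$, Lemma 4.4 gives $\operatorname{dist}(u,\mathcal U)=o(1)$. For $u_0\le u\le sa^{1/3}$, the number $1/(\varepsilon u^2)$ tends to infinity uniformly. It therefore lies within $b/2+o(1)$ of some $\sigma_k$. Then $\tilde u=(\varepsilon\sigma_k)^{-1/2}$ satisfies
$$|\tilde u-u|\le\tfrac12\varepsilon u^3\big(\tfrac b2+o(1)\big)=\frac{u^3}{4a}+o(1).$$
By (12), the point $\sqrt{\lambda_k-1/2}\in\mathcal U$ lies within $C/u_0$ of $\tilde u$. Since $u_0$ is arbitrary, (17) holds and Lemma 5.2 applies. □

### 6.1 Planar domains

For smooth interfaces we use a standard consequence of the calculus of Boutet de Monvel [5]. The operator $P^*P$ is a classical pseudodifferential operator of order $-1$ on $\Gamma$, with principal symbol
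$$\int_0^\infty e^{-2t|\xi|}\,dt=\frac1{2|\xi|}.$$
The boundary $\partial\Omega$ has positive distance from $\Gamma$ and contributes only a smoothing operator. The inverse of $P^*P$ is thus positive and elliptic of order one. Hörmander's theorem [14] gives
$$\#\{k:\sigma_k\le\sigma\}=\frac{\omega_{d-1}|\Gamma|}{(4\pi)^{d-1}}\,\sigma^{d-1}+O(\sigma^{d-2}), \tag{21}$$
where $\omega_{d-1}$ is the volume of the unit ball in $\mathbb R^{d-1}$. Compare also [16].

**Theorem 6.2.** *Let $d=2$ and let the interface be smooth. Let $\ell$ be its total length and $\ell_1$ the length of its longest component. In Examples 2.2 and 2.3, for each fixed $\delta\in(0,1)$,*
$$c(\delta)\Big(\frac{\ell_1}{4\pi}\Big)^{1/3}\le\liminf_{\varepsilon\to0}\varepsilon^{1/3}N(\varepsilon,\delta)\le\limsup_{\varepsilon\to0}\varepsilon^{1/3}N(\varepsilon,\delta)\le c(\delta)\Big(\frac{\ell}{2\pi}\Big)^{1/3}.$$
*In particular, $N$ has exact order $\alpha^{-1/12}$ for control constraints and $\gamma^{1/12}$ for penalized state constraints.*

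*Proof.* Estimate (12) holds by Theorem 4.3. By (21), $\sigma_k/k\to2\pi/\ell$, and Proposition 6.1(i) gives the upper bound.

For the lower bound we construct approximate eigenfunctions, following Rozenblum [20]. Let $s$ be arc length on the longest component and $\xi=2\pi j/\ell_1$ with $j\in\mathbb N$. For positive frequencies the symbol of $P^*P$ is
$$\frac1{2\xi}+\frac{q(s)}{\xi^2}+O(\xi^{-3}).$$
The function $q$ is real, because $P^*P$ is self-adjoint and its principal symbol does not depend on $s$.

Let $q_0$ be the mean of $q$, and choose a real periodic function $\varphi$ with $\varphi'=2(q-q_0)$. Put $g=e^{i(\xi s+\varphi(s))}$ on this component and $g=0$ on the others. Then, in $L_2(\Gamma)$,
$$P^*Pg=\Big(\frac1{2\xi}+\frac{q-\varphi'/2}{\xi^2}\Big)g+O(\xi^{-3})=\Big(\frac1{2\xi}+\frac{q_0}{\xi^2}\Big)g+O(\xi^{-3}).$$
So for every large $j$, some $\sigma_k$ equals $4\pi j/\ell_1-4q_0+O(1/j)$. Hence $\limsup(\sigma_{k+1}-\sigma_k)\le4\pi/\ell_1$, and Proposition 6.1(ii) applies. □

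### 6.2 Sharpness of the constants

If the hypotheses of Lemmas 5.1 and 5.2 hold with the same $a$, then $a^{-1/3}N\to c(\delta)$ for every $\delta$. Since $e_n$ is monotone in $n$, this means that
$$e_n\longrightarrow\frac1{\cosh(\frac23x^{3/2})}\qquad\text{whenever }n/a^{1/3}\to x>0. \tag{22}$$
This happens in the following two examples, where we take $\phi_0=0$.

**Example 6.3 (Concentric balls).** Let $\Omega$ be a ball in $\mathbb R^d$ and $J_0$ a concentric ball of radius $r_0$. For a spherical harmonic $Y$ of degree $j$, the functions $f(|x|)Y(x/|x|)$ form a subspace that reduces all our operators. The restrictions depend only on $j$. On this subspace $PP^*$ has rank one, with eigenvalue $r_0/(2j+d)$.

Lemma 3.1 and (11) apply within the subspace. They give one eigenvalue $r_0/(\varepsilon(2j+d))+O(1)$, while all others are bounded uniformly in $j$ and $\varepsilon$. Listing the eigenvalues of one subspace for each $j$ verifies the hypothesis of Lemma 5.1 with $a=r_0/(2\varepsilon)$. The proof of Proposition 6.1(ii), with $b=2/r_0$, verifies (17) with the same $a$. Thus (22) holds, and
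$$\varepsilon^{1/3}N\to c(\delta)(r_0/2)^{1/3}$$
in every dimension $d\ge2$. For $d=2$ this is the lower constant of Theorem 6.2.

**Example 6.4 (A straight cut).** Let $\Omega=(0,\ell)\times(-1,1)$ and let $J_1$ be its upper half. The interface meets $\partial\Omega$, so we check (11) directly. The modes $\sin\xi x_1$ with $\xi=\pi j/\ell$ decouple. Put
$$I(\xi)=\int_0^1\frac{\sinh^2\xi t}{\sinh^2\xi}\,dt=\frac{1+O(e^{-\xi})}{2\xi},\qquad\omega=\sqrt{\xi^2+\varepsilon^{-2}} .$$
Then $\sigma_j=1/I(\xi)=2\pi j/\ell+o(1)$. In a single mode, (5) gives
$$2\|Tf\|^2=\frac{2\varepsilon^{-4}I(\omega)}{(\xi\coth\xi+\omega\coth\omega)^2}\,\|g\|_\Gamma^2=\big(\varepsilon^{-1}+O(\xi)\big)\|g\|_\Gamma^2 .$$
Since $\xi\|g\|_\Gamma^2\le\xi I(\xi)\|f\|^2\le C\|f\|^2$, estimates (11) and (12) hold. Both parts of Proposition 6.1 apply with $b=2\pi/\ell$. Thus (22) holds with $a=\ell/(2\pi\varepsilon)$, and
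$$\varepsilon^{1/3}N\to c(\delta)\big(\ell/(2\pi)\big)^{1/3}.$$

The factor $2^{1/3}$ between the two planar examples comes from multiplicity. Waves travelling in opposite directions around a circle have the same eigenvalue, so one cg step removes both.

### 6.3 Higher dimensions

**Proposition 6.5.** *Let $d\ge3$, let the interface be smooth, and fix $\delta$. For small $\varepsilon$, with constants depending on $\delta$,*
$$c\,\varepsilon^{-1/3}\le N(\varepsilon,\delta)\le C\varepsilon^{-(d-1)/(2d-1)}.$$
*If the periodic geodesics of $\Gamma$ have measure zero in its unit cotangent bundle, then $\varepsilon^{1/3}N\to\infty$.*

*Proof.* The upper bound is Proposition 4.1. By (21) the gaps $\sigma_{k+1}-\sigma_k$ are bounded, so Proposition 6.1(ii) gives the lower bound. Under the assumption on geodesics, the theorem of Duistermaat and Guillemin [10] improves the remainder in (21) to $c_1\sigma^{d-2}+o(\sigma^{d-2})$ with a constant $c_1$. The gaps then tend to zero, and Proposition 6.1(ii) applies with every $b>0$. □

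Comparison with Example 6.3 shows that for $d\ge3$ even the order of $N$ depends on the shape of a smooth interface. By (14), the order of the condition number does not.

## 7 Comparison with numerical results

The experiments in [21, Section 8] use a circle of radius $0.4$ in the unit square and the tolerance $10^{-8}$. For $\delta=10^{-8}$, the two constants of Theorem 6.2 are $5.48$ and $6.90$.

The table compares the resulting leading terms with the counts reported in [21] for the finest grid, $h=2^{-10}$. Its last row is the Chebyshev estimate $\frac12\sqrt{\kappa_Q}\operatorname{arcosh}(1/\delta)$ for the control constrained problem, using the leading term of (14).

| $\alpha^{-1}$ or $\gamma$ | $10^2$ | $10^4$ | $10^6$ | $10^8$ | $10^{10}$ | $10^{12}$ |
|---|---|---|---|---|---|---|
| reported, control constraints | 7 | 12 | 17 | 22 | 33 | 54 |
| reported, state constraints | 7 | 12 | 16 | 23 | 36 | 61 |
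| $5.48\,\varepsilon^{-1/3}$ | 8 | 12 | 17 | 25 | 37 | 55 |
| $6.90\,\varepsilon^{-1/3}$ | 10 | 15 | 22 | 32 | 47 | 69 |
| Chebyshev estimate | 11 | 19 | 34 | 60 | 107 | 191 |

Over these ten decades the reported counts grow by factors of $7.7$ and $8.7$. The exponent $1/12$ predicts $6.8$, and the exponent $1/8$ predicts $17.8$.

The agreement in absolute size should not be read as a test of the constants. The experiments use a finite grid, floating point arithmetic, an estimated error, and one highly symmetric right hand side.

## 8 Conclusion and outlook

For a smooth closed interface in the plane, the worst-case number of cg steps with the Schiela–Ulbrich preconditioner grows like the cube root of the condition number. If the interface is connected, its length determines the leading constant up to the factor $2^{1/3}$. The upper bound of this order extends to all planar Lipschitz interfaces.

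Three questions remain open. First, we have not identified which value in the interval of Theorem 6.2 belongs to a given curve. We expect it to depend on how closely the eigenvalues are paired. Second, in three dimensions our bounds for general smooth interfaces leave the range between $\alpha^{-1/12}$ and $\alpha^{-1/10}$. Third, rounding errors make the cg method behave as if each eigenvalue were a small cluster [12], which delays the removal of large outliers. It would be useful to know for which $\alpha$ the law proved here persists without reorthogonalization.
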